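# The smallest zero-input tanh reservoirs with chaos or invariant circles below unit spectral radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yildiz, Jaeger and Kiebel showed that a reservoir with spectral radius below unity can lack the echo state property (ESP). They found additional fixed points in a family of two-neuron networks and, numerically, an oscillation with four neurons. We ask how far these examples can be improved for standard tanh reservoirs with zero input and no bias. Within their two-neuron family they are extremal: there are at most five periodic points, and one explicit inequality is necessary and sufficient for the ESP. Outside this family, two neurons can be chaotic (have positive topological entropy) at every spectral radius in $[3/4,1)$, but at none in $[0,1/4]$. Three neurons can be chaotic at every spectral radius in $[0,1)$. Finally, below unit spectral radius two neurons never have an invariant circle. For suitable radii just below unity, three neurons can have an attracting invariant circle while the origin is their only periodic point. The proofs use no computer assistance.

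*Keywords:* Echo state network; Spectral radius; Homoclinic tangency; Strange attractor; Invariant circle

## 1. Introduction

An echo state network consists of a fixed recurrent reservoir and a trained readout (Jaeger, 2001). The readout is reliable when the reservoir forgets its initial state, a requirement known as the *echo state property* (ESP). The usual way of aiming for it is to scale the weight matrix $W$ to a spectral radius $\rho(W)<1$.

Yildiz, Jaeger, and Kiebel (2012) showed that this rule fails already for zero input. In the two-neuron family $w_{11}=0$, their local bifurcation analysis produced a network with five fixed points and $\rho(W)=0.9772$. They observed no Neimark–Sacker bifurcation into the region $\rho(W)<1$ in dimension two, but found an oscillating example numerically in dimension four. This leaves open whether their local picture is complete, whether worse behavior is possible, and how many neurons it requires.

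Sufficient conditions for the ESP (Buehner & Young, 2006; Manjunath & Jaeger, 2013) and the theory of multiple stable responses (Ceni, Ashwin, Livi, & Postlethwaite, 2020) do not settle these questions. The closest results concern small networks with no restriction on the spectral radius. Wang (1991) proved that two neurons with a singular weight matrix are chaotic at high gain. Tiňo, Horne, and Giles (2001) and Pasemann (2002) studied small networks with biases, and Pires (2022) obtained chaos with piecewise affine activations. In control theory, stable planar linear systems are known to acquire cycles under saturation (Hu & Lin, 2001; Heath, Carrasco, & de la Sen, 2015).

Our setting is more rigid. The nonlinearity is tanh, there is no bias, and the origin must be stable although every neuron has its largest slope there. After fixing notation in Section 2, we solve the family $w_{11}=0$ completely and show that the onset of two-neuron chaos lies between the spectral radii $1/4$ and $3/4$ (Section 3). We then show that a third neuron permits chaos at every radius below unity, and also a loss of the ESP without any nonzero periodic orbit (Section 4). Section 5 discusses the consequences, and the Appendix contains the estimates behind the chaotic examples.

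## 2. Echo state networks with zero input

Write $T=\tanh$, applied component-wise. We study
$$x_{k+1}=F(x_k)=T(Wx_k),\qquad x_k\in X=[-1,1]^N. \tag{1}$$
Throughout, ESP refers to zero input: all left-infinite orbits in $X$ must end at the same point. By compactness, this means $\bigcap_kF^k(X)=\{0\}$.

**Lemma 2.1.** *If $\rho(W)<1$, the ESP holds if and only if every orbit tends to $0$.*

**Proof.** Under the ESP, the nested compact sets $F^k(X)$ shrink to $0$. Conversely, the origin has an open, forward invariant neighborhood $O$ on which $F^k\to0$ uniformly. If all orbits tend to $0$, the increasing open sets $F^{-k}(O)$ cover $X$, so one of them contains $X$. □

Replacing $W$ by $-W$ turns an orbit $x_k$ into $(-1)^kx_k$. This motivates the first part of the following definition.

**Definition 2.1.** A reservoir is *tame* if, for one of the matrices $\pm W$, there are finitely many fixed points and every orbit converges to one of them. It is *chaotic* if $F$ has positive topological entropy. A *strange attractor* is a compact invariant set whose basin has nonempty interior and which contains a dense orbit along which $\|DF^k\|$ grows exponentially. For odd maps such as $F$, we identify $x$ with $-x$ in this last definition.

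The invariant measures of a tame reservoir are carried by a finite set, so it is not chaotic. If it has $\rho(W)<1$, then by Lemma 2.1 it has the ESP exactly when $F(x)=\pm x$ has no nonzero solution.

### 2.1. Reduction to the plane

Suppose $W=CB$, where $C\in\mathbb R^{N\times2}$ has rank two. Put
$$E(y)=T(Cy),\qquad \Phi(y)=BT(Cy),\qquad y\in\mathbb R^2. \tag{2}$$
Then $E$ is an odd embedding, $F=E\circ B$, and $F\circ E=E\circ\Phi$. After one step, the reservoir therefore moves on a surface on which it is smoothly conjugate to $\Phi$. Moreover,
$$\rho(W)=\rho(BC)=\rho(D\Phi(0)).$$

### 2.2. Tangencies

We use three classical results in their local form; see Palis and Takens (1993) for an account.

**Theorem 2.2** (Smale; Newhouse, 1979; Robinson, 1983; Mora & Viana, 1993). *Let $f_\mu$ be a $C^\infty$ one-parameter family of diffeomorphisms from an open subset of a surface into the surface. Suppose $f_{\mu_0}$ has a saddle fixed point with multipliers*
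$$0<\lambda_s<1<\lambda_u,\qquad \lambda_s\lambda_u<1, \tag{3}$$
*and a quadratic homoclinic tangency that unfolds with nonzero speed. In any neighborhood of the closure of the homoclinic orbit, each of the following occurs for some $\mu$ arbitrarily close to $\mu_0$:*

*(a) a horseshoe, and hence positive entropy;*

*(b) infinitely many hyperbolic attracting periodic orbits;*

*(c) a strange attractor, provided $\log\lambda_s/\log\lambda_u$ is irrational.*

The irrationality in (c) supplies, through Sternberg's theorem, the smooth linearizing coordinates assumed by Mora and Viana.

We say that a family of odd planar diffeomorphisms has a *symmetric tangency* if it has saddles $\pm o\ne0$ satisfying (3), and the unstable manifold of $o$ has a quadratic tangency with the stable manifold of $-o$ that unfolds with nonzero speed. The tangency is *nonresonant* if the ratio in (c) is irrational. On the surface $(\mathbb R^2\setminus\{0\})/\pm$ it becomes homoclinic, so Theorem 2.2 applies and its conclusions lift to the plane.

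**Lemma 2.3.** *Let an odd family depend continuously on a further parameter $\varepsilon\ge0$, in the $C^\infty$ topology near the closure of the orbit of a symmetric tangency present at $\varepsilon=0$. Then it has a symmetric tangency for all small $\varepsilon$. If the tangency is nonresonant at $\varepsilon=0$, it is nonresonant for some arbitrarily small $\varepsilon>0$.*

**Proof.** Compact arcs of the invariant manifolds vary continuously, together with their derivatives in space and in $\mu$. Their splitting has a nondegenerate extremum whose value crosses zero with nonzero speed in $\mu$. By the implicit function theorem, the tangency persists at a parameter continuous in $\varepsilon$. The ratio in (c) is then continuous in $\varepsilon$. On any interval $[0,\varepsilon_1]$ it is either constant or takes an interval of values. □

## 3. Two dimensional reservoirs

Write $\tau=\operatorname{tr}W$ and $\delta=\det W$. The condition $\rho(W)<1$ is the stability triangle $|\tau|-1<\delta<1$. We give two classes of tame reservoirs and then construct chaotic ones.

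### 3.1. The family $w_{11}=0$

**Theorem 3.1.** *Let $N=2$, $w_{11}=0$ and $\rho(W)<1$. Then the reservoir is tame and has at most five periodic points. It has the ESP if and only if*
$$\operatorname{arctanh}y-w_{21}\tanh(w_{12}y)>|w_{22}|\,y\qquad\text{for all }0<y<1. \tag{4}$$
*In particular, it has the ESP whenever $1+w_{12}^3w_{21}\ge0$.*

**Proof.** Replacing $W$ by $-W$ if necessary, assume $\tau=w_{22}\ge0$. Put $A=\operatorname{arctanh}$, $h(y)=-w_{21}T(w_{12}y)$ and $S=A+h$. Since $A'\ge1$ and $|h'|\le|\delta|<1$, the function $S$ is strictly increasing. After the first step, the second coordinate $y_k$ of an orbit stays in a compact subinterval of $(-1,1)$ and satisfies
$$A(y_{k+1})+h(y_{k-1})=\tau y_k.$$

We adapt the energy that Marcus and Westervelt (1989) used for symmetric weights. Let $\Gamma'=S$ and $L(y,z)=\Gamma(y)+\Gamma(z)-\tau yz$. Then
$$\begin{aligned}L(y_k,y_{k+1})-L(y_{k-1},y_k)&=\int_{y_{k-1}}^{y_{k+1}}\big[A(t)-A(y_{k+1})+h(t)-h(y_{k-1})\big]\,dt\\&\le-\tfrac12(1-|\delta|)(y_{k+1}-y_{k-1})^2.\end{aligned}$$
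Thus $y_{k+1}-y_{k-1}\to0$, and every limit point $(y,z)$ of $(y_k,y_{k+1})$ satisfies $S(z)=\tau y$ and $S(y)=\tau z$. Subtracting gives $S(z)-S(y)=-\tau(z-y)$, so $z=y$. Hence $y_{k+1}-y_k\to0$, and all limit points solve $S(y)=\tau y$.

As $y\to0$, we have $S(y)/y\to1+\delta>\tau$. If $\delta\le0$, then $S(y)>(1+\delta)y$ for $y>0$, and there is no positive solution. If $\delta>0$, the expansions
$$\frac{A(y)}y=\sum_{n\ge0}\frac{y^{2n}}{2n+1},\qquad \frac{T(y)}y=\sum_{n\ge0}\frac{2}{y^2+(n+\frac12)^2\pi^2} \tag{5}$$
show that $S(y)/y$ is strictly convex in $y^2$. There are then at most two positive solutions, and at most five in all. Every orbit therefore converges, and Lemma 2.1 gives (4).

Finally, for $\delta>0$ and $y>0$ we have $S(y)>(1+\delta)y+\frac13(1+w_{12}^3w_{21})y^3$, which proves the last statement. □

**Remark.** The curve $1+w_{12}^3w_{21}=0$ is the degenerate bifurcation curve of Yildiz et al. Their local condition is thus a global one, and their five fixed points are the maximum for this family.

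### 3.2. Small spectral radius

For a matrix
$$W=\begin{pmatrix}a&-b\\c&-d\end{pmatrix},\qquad b\ne0,\qquad \tau=a-d,\quad\delta=bc-ad, \tag{6}$$
the pre-activations $(s_k,q_k)^T=Wx_k$ satisfy $bq_{k+1}-ds_{k+1}=\delta T(s_k)$. Eliminating $q_k$ gives
$$s_{k+1}=G(s_{k-1},s_k),\qquad G(t,s)=aT(s)-bT\!\left(\frac{ds+\delta T(t)}b\right). \tag{7}$$
However large the weights are, $|\partial G/\partial t|\le|\delta|$.

**Theorem 3.2.** *Every two-neuron reservoir with $\rho(W)\le1/4$ is tame.*

**Proof.** We have $|\tau|\le1/2$ and $|\delta|\le1/16$. If $\delta<0$, the eigenvalues have opposite signs, so $|\tau|\le1/4$.

*Normalization.* If $|w_{11}-w_{22}|<1-\delta$, then $W$ is diagonally Schur stable and the ESP holds (Yildiz et al., 2012, Section 4.1). Otherwise the diagonal entries have opposite signs. Their moduli are at least $7/32$, and at least $3/8$ when $\delta<0$. Passing to $-W$ if necessary, we may use the notation (6) with $a,d>0$. In both cases $bc=ad+\delta>0$, and changing the sign of one neuron if necessary makes $b,c>0$.

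Exchanging the neurons and negating $W$ sends $(a,b,c,d)$ to $(d,c,b,a)$. We may thus assume $d/b\ge a/c$, so that
$$(d/b)^2\ge ad/(ad+\delta).$$

*A one-sided slope bound.* Put $q(s)=(ds+\delta T(s))/b$ and $g(s)=G(s,s)$. There is $\nu\in(0,1]$ with
$$|q(s)|\ge\nu|s|,\qquad d\log(1/\nu)\le1/7.$$
Indeed, for $\delta\ge0$ take $\nu=(1+\delta/(ad))^{-1/2}$, for which $d\log(1/\nu)\le\delta/(2a)\le1/7$. For $\delta<0$ we have $d/b\ge1$. Take $\nu=1-|\delta|/d\ge5/6$, for which $d\log(1/\nu)\le|\delta|/\nu\le3/40$.

Since $T'(u)$ decreases with $|u|$ and $|uT''(u)|\le1$, it follows that $T'(q(s))\le T'(s)+\log(1/\nu)$. Therefore
$$g'(s)=aT'(s)-T'(q(s))\big(d+\delta T'(s)\big)\ge-\tfrac12-\tfrac17-\tfrac1{16}>-\tfrac34.$$

*Descent.* We finish as in the analysis of the heavy-ball method (Zavriev & Kostyuk, 1993). Let $V'(s)=s-g(s)$, so that $V''\le7/4$, and put $\sigma_k=s_{k+1}-s_k$. By (7), $|V'(s_k)+\sigma_k|\le|\sigma_{k-1}|/16$. Taylor's formula gives
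$$V(s_{k+1})-V(s_k)\le-\tfrac18\sigma_k^2+\tfrac1{16}|\sigma_k\sigma_{k-1}|\le-\tfrac3{32}\sigma_k^2+\tfrac1{32}\sigma_{k-1}^2.$$
The sequence $s_k$ is bounded, so $\sum\sigma_k^2<\infty$, and its limit points are zeros of $s-g(s)$. There are finitely many such zeros because $g$ is analytic and bounded. Hence $s_k$ converges, and so do $q_k$ and $x_k$. □

### 3.3. Chaos inside the stability triangle

**Theorem 3.3.** *For every $r\in[3/4,1)$, there is a chaotic two-neuron reservoir with $\rho(W)=r$, and there is one with $\rho(W)=r$ and infinitely many attracting periodic orbits. For all but countably many such $r$, there is also one with $\rho(W)=r$ and a strange attractor.*

The idea is to use large weights that cancel at first order but not at third order. The limit is a cubic Hénon map, of the type studied by Holmes (1979):
$$H(v,u)=(u,\,P(u)-\delta v),\qquad P(u)=\kappa u^3-mu,\qquad\kappa=1+\delta+m. \tag{8}$$

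**Proposition 3.4.** *Fix $r\in[3/4,1)$ and set $m=r+\delta/r$. The family (8), with parameter $\delta$, has a symmetric tangency between the saddles $\pm(1,1)$ at some $\delta_r\in(1/2,9/16)$. Both coordinates have modulus at least $1/4$ along its orbit. It is nonresonant for all but countably many $r$. At $\delta=9/16$, the two manifolds have a transverse intersection.*

We prove the proposition in the Appendix.

**Proof of Theorem 3.3.** With $m=r+\delta/r$ and $b=\kappa/(2\varepsilon^2)$, take
$$W=\begin{pmatrix}2b-m&-b\\4b-2m+\delta/b&-2b\end{pmatrix}. \tag{9}$$
Its trace is $-m$ and its determinant is $\delta$. The eigenvalues are $-r$ and $-\delta/r$, so $\rho(W)=r$ for all $\delta\in[1/2,9/16]$ and $\varepsilon>0$.

By (7), the odd embedding
$$(v,u)\mapsto T\big(\varepsilon u,\;2\varepsilon u+\delta T(\varepsilon v)/b\big)$$
conjugates $H_\varepsilon(v,u)=(u,G(\varepsilon v,\varepsilon u)/\varepsilon)$ to the restriction of $F$ to an open set. Here
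$$\begin{aligned}\frac{G(\varepsilon v,\varepsilon u)}\varepsilon={}&\kappa\,\frac{2T(\varepsilon u)-T(2\varepsilon u)}{2\varepsilon^3}-m\frac{T(\varepsilon u)}\varepsilon\\&-\delta\frac{T(\varepsilon v)}\varepsilon\int_0^1T'\!\left(2\varepsilon u+\frac{2t\delta\varepsilon^2T(\varepsilon v)}\kappa\right)dt.\end{aligned}$$
Since $2T(z)-T(2z)=2z^3+O(z^5)$, this extends analytically to $\varepsilon=0$, where it equals $P(u)-\delta v$. Proposition 3.4, Lemma 2.3 and Theorem 2.2 now give all three statements. □

**Example 3.1.** The matrix
$$W=\begin{pmatrix}2b-\frac32&-b\\[2pt]4b-3+\frac9{16b}&-2b\end{pmatrix}$$
has the double eigenvalue $-3/4$. For all sufficiently large $b$, the transverse intersection of Proposition 3.4 persists, so the reservoir is chaotic. So are all reservoirs sufficiently close to it.

### 3.4. Absence of invariant circles

An elementary area argument explains why no inward Neimark–Sacker bifurcation was seen in dimension two.

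**Proposition 3.5.** *If $N=2$ and $\rho(W)<1$, no Jordan curve $\gamma$ satisfies $F(\gamma)=\gamma$.*

**Proof.** If $\delta=0$, the image of $F$ is an arc or a point. Otherwise $F$ embeds the plane, and would map the region enclosed by $\gamma$ onto itself. This contradicts $|\det DF|\le|\delta|<1$. □

## 4. Three dimensional reservoirs

One more neuron removes the obstructions of both Theorem 3.2 and Proposition 3.5.

### 4.1. Chaos at every spectral radius below unity

**Theorem 4.1.** *For every $r\in[0,1)$, each of the following occurs in some three-neuron reservoir with $\rho(W)=r$: chaos, infinitely many attracting periodic orbits, and a strange attractor. In particular, each occurs with $W^3=0$.*

**Proof.** Fix a family $W_0=W_0(\delta)$ of the form (9) with a nonresonant symmetric tangency. In pre-activation coordinates its map is $p\mapsto W_0T(p)$. By Proposition 3.4, for small $\varepsilon$ the closure of the tangency orbit avoids the line $p_1=0$.

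In the notation (6), choose $\xi=\xi(\delta)\in\mathbb R^2$ so that
$$W_0+\xi e_1^T=\begin{pmatrix}r+d&-b\\d(r+d)/b&-d\end{pmatrix}.$$
This matrix has eigenvalues $0$ and $r$. For $\eta>0$, let $W=CB$ with
$$C=\begin{pmatrix}1&0\\0&1\\1/\eta&0\end{pmatrix},\qquad B=\big(W_0\;\;\eta\xi\big).$$
Then $BC=W_0+\xi e_1^T$, so $\rho(W)=r$. The planar map (2) is
$$\Phi(p)=W_0T(p)+\eta\,\xi\,T(p_1/\eta).$$
As $\eta\to0$, the last term tends to zero with all derivatives on compact sets that avoid $p_1=0$. Apply Lemma 2.3 and Theorem 2.2. □

**Remark.** The added neuron has large incoming and small outgoing weights, an imbalance that also appears in the example of Yildiz et al. It determines the spectrum at the origin, but is saturated along the orbits that matter.

One neuron with $\rho(W)<1$ is a contraction. We therefore obtain the following.

**Corollary 4.2.** *The least number of neurons in a chaotic reservoir (1) with $\rho(W)=r$ is three for $0\le r\le1/4$, and two for $3/4\le r<1$.*

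### 4.2. Losing the ESP without periodic orbits

The next example has a pair of nested invariant circles, a configuration familiar from the degenerate Neimark–Sacker bifurcation (Chenciner, 1985). We realize it with three neurons and exclude nonzero periodic points from the entire state space.

**Theorem 4.3.** *There are three-neuron reservoirs, with $\rho(W)<1$ arbitrarily close to $1$, that have an attracting invariant circle and no periodic point other than the origin. In particular, they lack the ESP.*

**Proof.** *Construction.* Let $Q_\theta$ denote rotation by $\theta$, and fix $\theta$ with $\theta/2\pi$ irrational. Let $n\to\infty$ along integers with $Q_{n\theta}\to I$. Put $\eta=1/n$ and $Z(y)=T(\sqrt\eta\,y)/\sqrt\eta$. For $(\alpha,\beta)$ in the closed unit disc and a constant $K>0$ chosen below, define
$$\Phi(y)=Q_{\theta+\eta\alpha}\left[(1-\eta)Z(y)+\eta K\big(Z_1(y)-T(y_1)\big)\binom1\beta\right].$$
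This has the form (2), where the rows of $C$ are $\sqrt\eta\,e_1^T$, $\sqrt\eta\,e_2^T$ and $e_1^T$. Since $D\Phi(0)=(1-\eta)Q_{\theta+\eta\alpha}$, we have $\rho(W)=1-\eta$.

*Averaging.* On compact sets, together with derivatives, $\Phi(y)=Q_\theta(y+\eta V(y)+O(\eta^2))$, where
$$V(y)=\alpha\binom{-y_2}{y_1}-y-\frac13\binom{y_1^3}{y_2^3}+K\big(y_1-T(y_1)\big)\binom1\beta.$$
Let $\bar V$ be the mean of $Q_{-\varphi}\circ V\circ Q_\varphi$ over $\varphi$. In polar coordinates, its flow is
$$\dot R=R\big(-1-R^2/4+KM(R)\big),\qquad\dot\varphi=\alpha+K\beta M(R), \tag{10}$$
$$M(R)=\frac1{2\pi}\int_0^{2\pi}\cos^2\varphi\left(1-\frac{T(R\cos\varphi)}{R\cos\varphi}\right)d\varphi.$$
We have $M(0)=0$ and $M<1/2$. By (5), $M$ is strictly increasing and strictly concave in $R^2$. Fix $K$ with $KM(1)>5/4$. The radial equation then has exactly two positive equilibria, $R_1<1<R_2<\sqrt{2K}$. Both are simple; the first repels and the second attracts.

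The points $z_k=Q_{-k\theta}\Phi^k(y)$ satisfy
$$z_{k+1}=z_k+\eta V_k(z_k)+O(\eta^2),\qquad V_k=Q_{-k\theta}\circ V\circ Q_{k\theta}.$$
By equidistribution, on a given compact set the mean of any $\ell$ consecutive $V_k$ is within $o_\ell(1)$ of $\bar V$ in $C^1$. A block of $\ell$ steps is thus an Euler step for $\bar V$ of length $\ell\eta$, with $C^1$ error $o_\ell(1)\ell\eta+O(\ell^2\eta^2)$. Apply Gronwall's inequality to the iteration and its derivative, and let first $n$ and then $\ell$ tend to infinity. It follows that $\Phi^n$ converges to the time-one map $\Psi$ of (10), in $C^1$ on compact sets and uniformly in $(\alpha,\beta)$.

*The circles.* The circles $R=R_i$ are normally hyperbolic for $\Psi$. Such circles persist under $C^1$-small perturbations, vary continuously, and remain the maximal invariant sets in fixed annuli $|R-R_i|\le\zeta$ (Hirsch, Pugh, & Shub, 1977). Let $\gamma_1,\gamma_2$ be their continuations for $\Phi^n$.

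Since $\Phi$ is close to a rotation, $\Phi(\gamma_i)$ is a $\Phi^n$-invariant subset of the same annulus. Hence $\Phi(\gamma_i)\subset\gamma_i$, and equality follows from $\Phi^n(\gamma_i)=\gamma_i$. The circle $\gamma_2$ is attracting.

*Location of periodic points.* Since $|Z_1(y)-T(y_1)|\le|Z_1(y)|$, we have $\|\Phi(y)\|\le(1+\sqrt2K\eta)\|Z(y)\|$. Put $R_0^2=24K$. If $\|y\|\ge R_0$, one coordinate has modulus at least $\|y\|/\sqrt2$. As $T(z)/z$ decreases for $z>0$,
$$\frac{\|Z(y)\|}{\|y\|}\le\left(\frac{1+(T(z_0)/z_0)^2}2\right)^{1/2}=1-2K\eta+O(\eta^2),\qquad z_0=R_0\sqrt{\eta/2}.$$
For large $n$, the map $\Phi$ thus strictly decreases the norm on $\|y\|\ge R_0$. On a periodic orbit, the predecessor of a point of largest norm must have norm below $R_0$, so the orbit lies in $\|y\|\le2R_0$.

The compact sets $R\le R_1-\zeta$ and $R_1+\zeta\le R\le2R_0$ lie in the $\Psi$-basins of the origin and of the outer circle. For large $n$, they lie in the $\Phi^n$-basins of $0$ and $\gamma_2$. Every periodic point therefore belongs to $\{0\}\cup\gamma_1\cup\gamma_2$.

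*Rotation numbers.* Let $\omega_i(\alpha,\beta)\in\mathbb R$ be the rotation number of $\Phi^n$ on $\gamma_i$, computed with the lift close to that given by (10). The continuous map $(\omega_1,\omega_2)$ converges uniformly to
$$(\alpha,\beta)\mapsto\frac1{2\pi}\big(\alpha+K\beta M(R_1),\ \alpha+K\beta M(R_2)\big).$$
This linear map is invertible. By Brouwer degree, for large $n$ the image of $(\omega_1,\omega_2)$ contains a neighborhood of $0$. Choose $(\alpha,\beta)$ so that both numbers are irrational. Then neither circle contains a periodic point, and Section 2.1 transfers the conclusions to $F$. □

## 5. Discussion

For tanh reservoirs with zero input, no bias and $\rho(W)<1$, the results give the following picture.

- For two neurons with $w_{11}=0$ or $\rho(W)\le1/4$, a search for solutions of $F(x)=\pm x$ decides the ESP.
- Two neurons suffice for chaos when $\rho(W)\ge3/4$. Three suffice at every radius, and are necessary when $\rho(W)\le1/4$.
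- The least dimension in which an invariant circle can occur is three.
- In dimension three, even a complete list of the periodic orbits does not decide the ESP.

The loss of the ESP in the examples with attracting cycles or circles survives weak input. Disjoint compact trapping regions remain trapping under small inputs, and each contains a left-infinite state sequence compatible with the input. These reservoirs therefore also violate the probabilistic definition of the ESP proposed by Yildiz et al. (2012, Definition 5.1), for every input process of sufficiently small amplitude.

The examples use large, balanced weights, and we make no claim about how often they arise among random reservoirs. Two questions remain open. We have located the onset of two-neuron chaos only within $[1/4,3/4]$. We also do not know whether every two-neuron failure of the ESP with $\rho(W)<1$ is accompanied by a nonzero periodic orbit.

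## Appendix. Proof of Proposition 3.4

At first, let $\delta\in[1/2,9/16]$ and $m\in[1.4,1.6]$ be independent, so that $2.9\le\kappa\le3.1625$. Orbits of (8) are solutions of
$$u_{k+1}+\delta u_{k-1}=P(u_k).$$
The fixed points $\pm(1,1)$ have multipliers $\lambda$ and $\delta/\lambda$, where
$$\lambda+\delta/\lambda=3(1+\delta)+2m,\qquad\lambda>7. \tag{A.1}$$
In particular, (3) holds.

*Step 1: the invariant manifolds.* For $u\in[1/4,1/2]$, consider
$$P(v_j)=\alpha v_{j-1}+\beta v_{j+1},\qquad v_j\in J=[0.8,1],\quad j\ge1, \tag{A.2}$$
in two cases:
$$\text{(U)}\ \ (\alpha,\beta,v_0)=(1,\delta,u),\qquad\qquad\text{(S)}\ \ (\alpha,\beta,v_0)=(\delta,1,-u).$$
The right side of (A.2) lies in $[0.5,1+\delta]$, while $P(0.8)<0.4$ and $P(1)=1+\delta$. On $J$,
$$P'-(\alpha+\beta)\ge0.92\,\kappa>2.6. \tag{A.3}$$
Applying $P^{-1}$ to the right side therefore defines an order-preserving contraction of $J^{\mathbb N}$. Its fixed point depends smoothly on $(u,\delta,m)$, by the implicit function theorem in $\ell^\infty$. Subtracting (A.2) from $P(1)=\alpha+\beta$ and using (A.3) gives $\limsup(1-v_j)=0$.

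Denote $v_1$ by $g(u)$ in case (U), and by $h(u)$ in case (S). The points $(g(u),u)$, and hence their images $(u,P(u)-\delta g(u))$, lie on the unstable manifold of $(1,1)$. The points $(u,-h(u))$ lie on the stable manifold of $-(1,1)$. The splitting of these graphs is
$$\Delta(u)=P(u)-\delta g(u)+h(u).$$
A zero of $\Delta$ gives a connecting orbit with all $|u_k|\ge1/4$.

*Step 2: derivatives.* Each derivative $z_j$ of the solution of (A.2) is bounded and solves
$$P'(v_j)z_j-\alpha z_{j-1}-\beta z_{j+1}=f_j,\qquad z_0=0,$$
where any derivative of $v_0$ is included in $f_1$. If $-f_-\le f_j\le f_+$ with $f_\pm\ge0$, then taking suprema and infima and using (A.3) gives
$$-f_-/2.6\le z_j\le f_+/2.6.$$
Since $0<P''<19$ on $J$, the right sides are as follows.

| Derivative | $f_j$ in case (U) | $f_j$ in case (S) |
|---|---|---|
| $\partial_u$ | $1$ for $j=1$, else $0$ | $-\delta$ for $j=1$, else $0$ |
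| $\partial_u^2$ | $-P''(v_j)(\partial_uv_j)^2\le0$ | $-P''(v_j)(\partial_uv_j)^2\ge-19(\delta/2.6)^2$ |
| $\partial_m$ | $v_j-v_j^3\in[0,0.288]$ | $v_j-v_j^3\in[0,0.288]$ |
| $\partial_\delta$ | $v_{j+1}-v_j^3\in[-0.2,0.488]$ | $v_{j-1}-v_j^3\in[-1.5,0.488]$ |

The first two rows give $|\Delta'-P'|<0.44$ and $\Delta''\ge4.35-0.35>0$. Since $P'(1/4)<-0.8$ and $P'(1/2)>0.7$, the function $\Delta$ has a unique minimum, which is interior and nondegenerate. Call its value $\Delta_*(\delta,m)$.

We have
$$\partial_m\Delta=u^3-u-\delta\,\partial_mg+\partial_mh,\qquad\partial_\delta\Delta=u^3-g-\delta\,\partial_\delta g+\partial_\delta h.$$
Evaluating at the minimum and using the last two rows gives
$$\partial_m\Delta_*<-0.12,\qquad-1.7<\partial_\delta\Delta_*<-0.4. \tag{A.4}$$

*Step 3: a change of sign.* Because the contraction preserves order, a sequence in $J$ that satisfies (A.2) with "$\le$" is a lower bound for the solution.

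At $(\delta,m)=(1/2,3/2)$ we have $P(u)\ge-1/\sqrt6>-0.409$. Also $P(g)\le1<P(0.93)$, so $g<0.93$. In case (S), the sequence $(0.88,0.98,0.98,\dots)$ is a lower bound, because
$$P(0.88)<0.725<-0.25+0.98,\qquad P(0.98)<1.36<0.44+0.98.$$
Hence $\Delta_*(1/2,3/2)>-0.409-0.465+0.88>0$.

At $(\delta,m)=(9/16,3/2)$ take $u=0.4$. Then $P(u)=-0.404$ and $P(0.9)=0.8825625$. In case (U), the constant sequence $0.9$ is a lower bound, because $P(0.9)<0.4+0.50625$. In case (S), $P(h)\le-0.225+1<P(0.9)$, so $h<0.9$. Hence $\Delta_*(9/16,3/2)<-0.404-0.50625+0.9<0$.

Now set $m=r+\delta/r$. This lies between $2\sqrt\delta$ and $1+\delta$, so it stays in $[1.4,1.6]$. It is at most $3/2$ at $\delta=1/2$, and at least $3/2$ at $\delta=9/16$. By (A.4), along this line $\Delta_*$ passes from positive to negative values with negative derivative. Its unique zero $\delta_r$ is a quadratic tangency that unfolds with nonzero speed.

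For the transverse intersection at $\delta=9/16$, it suffices by strict convexity to find a point where $\Delta>0$. For this purpose extend the construction to $u\in[0.1,1/2]$. The right side of (A.2) is still at least $0.5$, and $\Delta''\ge1.74-0.35>0$ on the larger interval. At $u=0.1$,
$$\Delta\ge-0.16-0.5625+0.8>0.$$
Thus $\Delta$ has a simple zero.

*Step 4: nonresonance.* The ratio of the logarithms of the multipliers is $-1-\chi$, where $\chi=\log(1/\delta)/\log\lambda$. By (A.4), the set $\Delta_*=0$ is locally a graph $m(\delta)$ with $-15<m'<0$. Along it, (A.1) gives
$$(1-\delta/\lambda^2)\lambda'=3-1/\lambda+2m',$$
so $\lambda'>-28$. Consequently,
$$(\log\chi)'=-\frac1{\delta\log(1/\delta)}-\frac{\lambda'}{\lambda\log\lambda}<-e+\frac{28}{13}<0.$$
The continuous curve $r\mapsto(\delta_r,r+\delta_r/r)$ lies in this set. It is injective, because $r$ is the larger root of $t^2-mt+\delta$. Hence $\delta_r$ and $\chi$ are strictly monotone in $r$, and $\chi$ is rational for at most countably many $r$. □
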